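# On the Secrecy Penalty of the Multiple-Access-Channel with Arbitrary Gain Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the real Gaussian MIMO Multiple-Access-Channel (MAC) with $K\ge2$ users and an external eavesdropper. The gain matrices are fixed, known to all terminals, and otherwise arbitrary, and the users share no randomness. The secrecy penalty, defined as the loss in sum capacity caused by the secrecy constraint, is determined at every power within the factor $K^2-K+1$ and an additive constant. In this sense, no code reduces the penalty of an explicit Gaussian scheme by more than that factor, and the factor is the best possible. The largest secure rate of each user is then determined within the factor $(4K)^{3K}$ and an additive constant, by a minimum over subsets of users. This second factor is not shown to be optimal, but it must grow at least on the order of $\sqrt K$. Both additive constants depend only on the numbers of users and antennas. The two results identify exactly the channels with full and with zero total Secure-Degrees-of-Freedom (S-DoF). For integer gains, the first property is decidable in polynomial time, whereas the second is NP-complete.

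## I. Introduction

Information theoretic secrecy began with the work of Shannon [1], Wyner [2], and Csiszár and Körner [3]. For one transmitter, the Gaussian MIMO problem is solved for all gain matrices [4], [5]. Tekin and Yener [6] studied the Gaussian MAC with an external eavesdropper and introduced cooperative jamming. The secrecy capacity of that channel is not known.

Bagherikaram, Motahari and Khandani [7] compared two ways of coding for it. With multiple antennas, they used Gaussian codebooks and expressed the resulting S-DoF as the ordinary DoF minus a channel-dependent penalty, for which they gave no formula. With single antennas, Gaussian codebooks have penalty $1$, and they reduced it to $1/K$ for almost all gains by real alignment. For two users with rational gains, they proposed a multiple-layer code.

Xie and Ulukus [8] later proved that the optimal single-antenna penalty is $1/(K^2-K+1)$ for almost all gains. Exact multiple-antenna results include one helper [9], and two users with equally many antennas at the legitimate terminals [10]. These also hold for almost all gains. He and Yener [11] showed that every fully connected single-antenna channel with one helper has positive S-DoF, unless it is degraded or reversely degraded.

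The comparison in [7] suggests a question. *On an arbitrary channel, how much of the penalty of Gaussian codebooks can a better code remove?* One might expect additional antennas, or specially related gains, to make structured codes more effective than in the single-antenna case. We prove that they do not. Up to an additive constant, the penalty can be divided by at most $K^2-K+1$, for all gain matrices and all powers.

An approximation of the penalty says little about the secure rate when almost all of the capacity is lost. We therefore also approximate the largest secure rate of each user, within a factor depending only on $K$ and an additive constant. This requires a multiple-layer code, and it extends the positivity theorem of [11] to all numbers of users and antennas. To the best of our knowledge, neither approximation was previously available.

Section II gives the model. Section III treats the penalty, and Section IV treats the individual rates and the channels with zero S-DoF. Section V concludes.

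## II. Preliminaries

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. The intended receiver and the eavesdropper observe
$$
y=\sum_{k\in\mathcal K}H_kx_k+n_1=Hx+n_1,\qquad z=\sum_{k\in\mathcal K}G_kx_k+n_2=Gx+n_2, \tag{1}
$$
where

- $x_k\in\mathbb R^{M_k}$ is the input of user $k$, $x$ is the stacked input, and $M=\sum_kM_k$;
- $y\in\mathbb R^N$ and $z\in\mathbb R^{N_e}$;
- $H=[H_1,\dots,H_K]$ and $G=[G_1,\dots,G_K]$ are fixed real matrices known to all terminals;
- $n_1,n_2$ are independent standard Gaussian vectors, independent over time.

User $k$ encodes a uniform message $W_k$ of rate $R_k$, using private randomness, subject to $E\|x_k^n\|^2\le nP$. All messages and private random variables are independent. Write $W=(W_1,\dots,W_K)$. A rate tuple is achievable if the error probability and $\frac1nI(W;z^n)$ can both be made to vanish. A user of rate zero may still transmit as a helper.

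Let $C_0(P)$ be the sum capacity without secrecy. Let $C_s(P)$ and $C_k(P)$ be the suprema of $\sum_jR_j$ and of $R_k$, respectively, over achievable tuples. The *secrecy penalty* is $C_0-C_s$. The total and individual S-DoF are
$$
\eta=\limsup_{P\to\infty}\frac{C_s(P)}{\frac12\log P},\qquad \eta_k=\limsup_{P\to\infty}\frac{C_k(P)}{\frac12\log P}.
$$
Our lower bounds also hold for the lower limits. Logarithms have base $2$, and $|\cdot|$ applied to a matrix is its determinant. Recall that $C_0=\frac12\operatorname{rank}(H)\log P+O(1)$.

For any matrix $A$, put
$$
\Phi(A)=\left(P^{-1}I+A^TA\right)^{-1}.
$$
Then $\Phi(A)\preceq PI$ and $A\Phi(A)A^T\preceq I$. In particular, the rank and trace of $A\Phi(A)A^T$ are at most the number of columns of $A$.

For a matrix $T\succeq0$ of rank at most $m$, inspection of the eigenvalues gives
$$
|I+T/c|\ge c^{-m}|I+T|\quad(c\ge1),\qquad\qquad \log|I+T|\le m\quad\text{if }\operatorname{tr}T\le m. \tag{2}
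$$
Both main converses use the following standard estimation bound.

**Lemma 1.** *Let $x^n$ be the input of any code. Let $a=Ax+n_a$ and $f=Fx+n_f$, with independent standard Gaussian noises that are independent of the input. If $n_f^n$ is independent of $(x^n,a^n,U)$, then*
$$
I(x^n;f^n\mid a^n,U)\le\frac n2\log\left|I+F\Phi(A)F^T\right|.
$$

*Proof.* See Appendix A. ∎

## III. Secrecy Penalty of the Multiple-Antenna Multiple-Access-Channel

We first bound the penalty at finite power, and then compute the corresponding degrees of freedom.

### A. Gaussian Codebooks

Each user sends artificial noise [6], [12] that reaches the intended receiver at its noise level. It then sends a message signal that reaches the eavesdropper at the level of the total noise there. The noise-level rule is borrowed from [13]. Accordingly, define
$$
J_k=\Phi(H_k),\qquad \Omega=I+\sum_kG_kJ_kG_k^T,\qquad \tilde G_k=\Omega^{-1/2}G_k,\qquad Q_k=\Phi(\tilde G_k),
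$$
$$
B(P)=\frac12\log\Big|I+\sum_kH_kQ_kH_k^T\Big|,\qquad \Delta(P)=C_0(P)-B(P).
$$

**Theorem 1.** *For every channel (1) and every $P>0$,*
$$
\frac{\Delta(P)}{K^2-K+1}-\frac M2\ \le\ C_0(P)-C_s(P)\ \le\ \Delta(P)+\frac M2\log(8M). \tag{3}
$$
*The right inequality is achieved by Gaussian codebooks with Gaussian artificial noise.*

*Proof.* The left inequality is the converse, and is proved in Appendix B. We give the coding scheme here.

*1) Codebook Generation:* Put $\theta=1/(2M)$. Consider independent vectors $u_k\sim\mathcal N(0,\theta Q_k)$ and $w_k\sim\mathcal N(0,\theta J_k)$, and let $x_k=u_k+w_k$. The power of $x_k$ is at most $2\theta M_kP<P$. Set
$$
t_k=I(u_k;y\mid u_1,\dots,u_{k-1}),
$$
and fix a small $\delta>0$. A user with $t_k>M_k/2$ draws an i.i.d. codebook of rate $t_k-\delta$ from the law of $u_k$. It divides the codebook into bins of $2^{n(M_k/2+\delta)}$ words. Every other user sets $u_k=0$.

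*2) Encoding:* The message selects a bin, and a word is chosen uniformly from that bin. All $K$ users add fresh i.i.d. samples of $w_k$.

*3) Decoding:* The receiver decodes the words successively, treating the $w_k$ as noise. Setting some $u_k$ to zero can only reduce the interference. The average error probability therefore vanishes.

*4) Equivocation Calculation:* Apply the chain rule to $I(W;z^n)$, and in the $k$th term reveal the messages and codewords of the other users. This gives
$$
I(W;z^n)\le\sum_kI\big(W_k;(G_ku_k+Gw+n_2)^n\big).
$$
The covariance of $Gw+n_2$ dominates $\theta\Omega$. Hence the memoryless channel in the $k$th term has mutual information at most
$$
\tfrac12\log|I+\tilde G_kQ_k\tilde G_k^T|\le M_k/2.
$$
This is less than the rate within a bin. By the single-user wiretap argument [2], [3], each term is $o(n)$ on average over the codebooks. Some choice of codebooks thus meets the power, reliability and secrecy requirements together.

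*5) Rate Calculation:* As $\delta\to0$, the sum rate tends to $\sum_k[t_k-M_k/2]^+\ge I(u;y)-M/2$. By (2),
$$
\begin{aligned}
I(u;y)&\ge\frac12\log\Big|I+\theta\sum_kH_kQ_kH_k^T\Big|-\frac12\log\Big|I+\theta\sum_kH_kJ_kH_k^T\Big|\\
&\ge B-\frac M2\log(2M)-\frac M2 .
\end{aligned}
$$
Therefore $C_s\ge B-\frac M2\log(8M)$. ∎

### B. Secure DoF

Define
$$
\mathcal J=\sum_kG_k(\ker H_k),\qquad V_k=\{v:G_kv\in\mathcal J\},\qquad r=\operatorname{rank}H-\dim\sum_kH_kV_k .
$$
Here $\mathcal J$ is the space that can be jammed without any user disturbing the intended receiver, and $V_k$ consists of the inputs hidden by that jamming.

**Corollary 1.** *For every channel (1),*
$$
\frac r{K^2-K+1}\ \le\ \operatorname{rank}H-\eta\ \le\ r. \tag{4}
$$
*For every $K\ge2$ and $r\ge1$, each inequality is an equality for some channel.*

*Proof.* Write $A\asymp A'$ if $cA\preceq A'\preceq c'A$ for all $P\ge1$, with positive constants independent of $P$. Let $\Pi_V$ be the orthogonal projection onto $V$. The definitions give, in order,
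$$
J_k\asymp I+P\Pi_{\ker H_k},\qquad \Omega\asymp I+P\Pi_{\mathcal J},\qquad \Omega^{-1}\asymp P^{-1}I+\Pi_{\mathcal J^\perp}.
$$
The kernel of $G_k^T\Pi_{\mathcal J^\perp}G_k$ is $V_k$, so $Q_k\asymp I+P\Pi_{V_k}$. Thus $\Delta=\frac r2\log P+O(1)$, and (4) follows from (3).

Now take $H_k=h_kI_r$ and $G_k=g_kI_r$ with nonzero scalars $h_k,g_k$. Then $\mathcal J$ and all $V_k$ are zero, so the parameter of this channel is $r$. For almost all $(h_k,g_k)$, each of the $r$ scalar channels has total S-DoF $K(K-1)/(K^2-K+1)$ by [8, Theorem 6]. Coding separately on them gives equality on the left. The choice $h_k=g_k$ gives $\eta=0$, and equality on the right. ∎

**Remark 1.** Secrecy costs no degrees of freedom if and only if $r=0$, and Gaussian codebooks then suffice. Every other channel loses at least $1/(K^2-K+1)$, however many antennas it has. For integer gains, $r$ is computed in polynomial time by Gaussian elimination.

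## IV. Secure Rate of an Individual User

When $r=\operatorname{rank}H$, Corollary 1 does not decide whether any S-DoF remains. No formula based only on $B(P)$ and $C_0(P)$ can do so, since neither changes when an $H_k$ is replaced by $-H_k$. For example, with $z=x_1+x_2+n_2$, the output $y=x_1+x_2+n_1$ gives zero S-DoF, while $y=x_1-x_2+n_1$ gives positive S-DoF [11].

### A. Arbitrary Channel Gains: Multiple-layer Coding

For $\mathcal S\subseteq\mathcal K$, let $H_{\mathcal S}$ be the matrix $H$ with the blocks outside $\mathcal S$ replaced by zero. Define
$$
\Gamma_k(P)=\min_{\mathcal S\ni k}\ \frac12\log\left|I+H_{\mathcal S}\Phi(G)H_{\mathcal S}^T\right|,
$$
$$
\gamma_K=(4K)^{-3K},\qquad \beta=\frac N2\log(4MN)+5K\log(4K).
$$

**Theorem 2.** *For every channel (1), every user $k$ and every $P>0$,*
$$
\gamma_K\big(\Gamma_k(P)-\beta\big)\le C_k(P)\le\Gamma_k(P).
$$

The converse applies the cooperative bound of [4], [7] after disconnecting some users from the intended receiver only. The achievability builds on the layered codes of [7], [11], and on the use of unequally weighted bits in [11] for the two-user example above. Instead of placing the layers at powers of a base, we give them random directions that the eavesdropper can hardly see.

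*Proof.* Fix $\mathcal S\ni k$, and put $y_{\mathcal S}=H_{\mathcal S}x+n_1$. The sequence $y^n-y_{\mathcal S}^n$ is independent of $(W_k,y_{\mathcal S}^n)$. Fano's inequality and secrecy give
$$
nR_k\le I(W_k;y_{\mathcal S}^n)-I(W_k;z^n)+o(n)\le I(x^n;y_{\mathcal S}^n\mid z^n)+o(n). \tag{5}
$$
Lemma 1 now proves the upper bound.

For the lower bound we may assume $\Gamma_k>\beta$. Set
$$
\epsilon=\frac1{4K},\qquad p=\epsilon^{3K}=\gamma_K,\qquad \beta_0=\frac N2\log(4MN)+\log\frac{12}p,\qquad L=\left\lfloor\frac{\Gamma_k-\beta_0}{K+1}\right\rfloor .
$$
Since $\beta\ge\beta_0+K+2$, we have $L\ge1$.

*1) Encoding:* Draw independent vectors
$$
v_1,\dots,v_L\sim\mathcal N\big(0,\Phi(G)/(LM)\big),
$$
and let $v_{l,j}$ be the block of $v_l$ belonging to user $j$. The collection $v=(v_l)$ is public. It will be replaced by a deterministic schedule in the last step.

In layer $l$, user $k$ has a bit $b_l$ with $\Pr(b_l=1)=p$. Each user $j\ne k$ has a private bit $a_{l,j}$ with $\Pr(a_{l,j}=1)=\epsilon$. The bits are independent of each other and of $v$. The inputs are
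$$
x_k=\sum_lb_lv_{l,k},\qquad x_j=-\sum_la_{l,j}v_{l,j}\quad(j\ne k).
$$
Averaged over $v$, each power is at most $\epsilon P$.

Write $b=(b_l)_l$ and $a_l=(a_{l,j})_{j\ne k}$. The helpers are all silent in layer $l$ with probability
$$
q=(1-\epsilon)^{K-1}\ge\tfrac34 .
$$

*2) Decoding:* Let $s$ denote a realization of all $KL$ bits, $\pi(s)$ its probability, and $\mu_s$ the resulting value of $Hx$. Fix a layer $l$. Let $\mathcal A_0$ be the set of strings with $b_l=0$, and $\mathcal A_1$ the set with $b_l=1$ and $a_l=0$. With $\phi$ the standard Gaussian density on $\mathbb R^N$, put
$$
f_i(y)=\sum_{s\in\mathcal A_i}\pi(s)\phi(y-\mu_s),\qquad i=0,1.
$$
The estimate of $b_l$ is $1$ exactly when $f_1(y)>f_0(y)$.

*3) Error Probability Analysis:* The strings outside $\mathcal A_0\cup\mathcal A_1$ have total probability $p(1-q)\le p/4$. For fixed $v$, the remaining strings contribute an error probability of
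$$
\int\min(f_0,f_1)\le\int\sqrt{f_0f_1}\le\sum_{s\in\mathcal A_0,\ s'\in\mathcal A_1}\sqrt{\pi(s)\pi(s')}\ e^{-\|\mu_{s'}-\mu_s\|^2/8}. \tag{6}
$$

Fix a pair $(s,s')$ in this sum. Let $\mathcal S$ consist of $k$ and the helpers whose bit in layer $l$ of $s$ is $1$. The contribution of layer $l$ to $\mu_{s'}-\mu_s$ is exactly $H_{\mathcal S}v_l$. The other layers contribute independent centered Gaussian vectors. Hence $\mu_{s'}-\mu_s$ is centered Gaussian, with covariance
$$
T\succeq H_{\mathcal S}\Phi(G)H_{\mathcal S}^T/(LM).
$$
By (2),
$$
E_v\,e^{-\|\mu_{s'}-\mu_s\|^2/8}=|I+T/4|^{-1/2}\le(4LM)^{N/2}2^{-\Gamma_k}.
$$

Also $(\sum_s\sqrt{\pi(s)})^2\le2^{KL}$ and $(L/N)^{N/2}\le2^L$. The average of (6) over $v$ is therefore at most
$$
2^{(K+1)L}(4MN)^{N/2}2^{-\Gamma_k}\le p/12 .
$$
Each $b_l$ is thus estimated with error probability at most $p/3$. Let $h_2$ be the binary entropy function, and put $\lambda=\log(4K)\ge3$. Fano's inequality gives
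$$
H(b\mid y,v)\le Lh_2(p/3)\le\frac{Lp}3\log\frac{3e}p\le Lp\,(K\lambda+1.01). \tag{7}
$$

*4) Equivocation Calculation:* The eavesdropper's observation can be written as
$$
z=z'-\sum_l\sum_{j\ne k}(b_l+a_{l,j})G_jv_{l,j},\qquad z'=\sum_lb_lGv_l+n_2 .
$$
Thus $z$ is a function of $(z',\sigma,v)$, where $\sigma=(\sigma_l)_l$ and $\sigma_l=(b_l+a_{l,j})_{j\ne k}$. The signal in $z'$ has average power
$$
\frac pM\operatorname{tr}\big(G\Phi(G)G^T\big)\le p.
$$
Consequently, $I(b;z'\mid\sigma,v)\le\frac p2\log e\le p$.

The vector $\sigma_l$ equals the all-ones vector $\mathbf 1$ in two cases: $b_l=1$ and $a_l=0$, or $b_l=0$ and $a_l=\mathbf 1$. Their total probability is
$$
pq+(1-p)\epsilon^{K-1}\ge\epsilon^{K-1}.
$$
Hence $\Pr(b_l=1\mid\sigma_l=\mathbf 1)\le\epsilon^{2K+1}$. Keeping only this outcome in the conditional entropy gives $H(b_l\mid\sigma_l)\ge pq(2K+1)\lambda$. The layers are independent, so
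$$
H(b\mid z,v)\ge H(b\mid\sigma)-I(b;z'\mid\sigma,v)\ge\tfrac34Lp(2K+1)\lambda-p. \tag{8}
$$

*5) Rate Calculation:* Subtracting (7) from (8), we obtain
$$
\begin{aligned}
I(b;y\mid v)-I(b;z\mid v)&\ge Lp\left[\left(\tfrac K2+\tfrac34\right)\lambda-1.01\right]-p\\
&\ge Lp(K+1)-p\\
&\ge p(\Gamma_k-\beta).
\end{aligned}
$$

For fixed $v$, let the helpers draw new bits at every channel use. User $k$ then has a memoryless wiretap channel with the finite input $b$. On it, the rate $[I(b;y)-I(b;z)]^+$ is achievable with codewords typical for the stated law of $b$ [3].

The mean of an integrable random vector in finite dimension lies in the convex hull of its range. Apply this to the vector consisting of that rate and the $K$ powers, as a function of $v$. Deterministic time sharing among finitely many values of $v$ then attains the average rate within the power constraints. ∎

Since $\max_kC_k\le C_s\le\sum_kC_k$, Theorem 2 also gives
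$$
\gamma_K\Big(\max_k\Gamma_k-\beta\Big)\le C_s\le K\max_k\Gamma_k .
$$

### B. Channels with Zero S-DoF

**Definition 1.** A set $\mathcal S\subseteq\mathcal K$ is *exposed* if $DG=H_{\mathcal S}$ for some matrix $D$. Equivalently, $H_{\mathcal S}$ vanishes on $\ker G$.

**Corollary 2.** *Let $\rho_k=\min_{\mathcal S\ni k}\dim H_{\mathcal S}(\ker G)$. For every channel (1),*
$$
\gamma_K\rho_k\le\eta_k\le\rho_k .
$$
*If user $k$ belongs to an exposed set, then $C_k(P)$ is bounded. Otherwise $\eta_k\ge\gamma_K$. In particular, $\eta=0$ if and only if the exposed sets cover $\mathcal K$.*

*Proof.* We have $\Phi(G)\asymp I+P\Pi_{\ker G}$, so $\Gamma_k=\frac{\rho_k}2\log P+O(1)$. Apply Theorem 2. ∎

Unlike the test in Remark 1, this test is computationally hard.

**Theorem 3.** *Given integer gain matrices, with $K$ and the numbers of antennas part of the input, deciding whether $\eta=0$ is NP-complete. This remains true when every user and the intended receiver have one antenna.*

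*Proof.* A certificate lists one exposed set containing each user. Each set is checked by a rank computation.

For hardness, take an instance of the NP-complete subset-sum problem [14], with positive integers $a_1,\dots,a_m$ and target $t>0$. Let $K=m+2$ and
$$
H=\Big(-t,\ a_1,\dots,a_m,\ -\sum_ia_i\Big).
$$
Let the eavesdropper observe the differences $x_1-x_j$, $2\le j\le K$, in noise. Then $\ker G$ is spanned by $\mathbf 1$, so a set is exposed exactly when its entries in $H$ sum to zero.

The set $\{2,\dots,K\}$ is exposed. A set containing both $1$ and $K$ has negative sum. Hence user $1$ belongs to an exposed set exactly when some of the $a_i$ sum to $t$. ∎

Corollary 2 also determines, asymptotically in $N_e$, how many helpers may be needed for a positive S-DoF. The dimension count in the proof is in the spirit of Lovász's bound for critical hypergraphs [15].

**Theorem 4.** *Put $m=N_e(N_e+1)/2$. If $\eta_k>0$, then user $k$ can achieve S-DoF at least $\gamma_{m+1}$ with at most $m$ other users transmitting. For every $N_e\ge2$, there is a channel with $\eta_1>0$ on which a positive S-DoF for user $1$ requires at least $N_e(N_e-1)/2$ other users to transmit.*

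*Proof.* For each $\mathcal S\ni k$, the bilinear form $u^TH_{\mathcal S}v$ on $\mathbb R^N\times\ker G$ is nonzero. Choose $(u,v)$ at which none of these finitely many forms vanishes. Put $c_j=u^TH_jv_j$ and $g_j=G_jv_j$. Then $\sum_jg_j=0$, while $\sum_{j\in\mathcal S}c_j\ne0$ for every $\mathcal S\ni k$.

Since $c_k\ne0$, the set $\mathcal D=\{d\in\mathbb R^{N_e}:d^Tg_k=c_k\}$ is empty or an affine hyperplane. On $\mathcal D$, consider the polynomials
$$
\psi_j(d)=(d^Tg_j)(d^Tg_j-c_j),\qquad j\ne k.
$$
They have no common zero. Indeed, at such a zero, the set $\mathcal S=\{j:d^Tg_j=c_j\}$ would contain $k$ and satisfy
$$
\sum_{j\in\mathcal S}c_j=d^T\sum_jg_j=0 .
$$

Polynomials of degree at most two on $\mathcal D$ form a space of dimension at most $m$. Hence some nonempty set $\mathcal T$ of at most $m$ indices gives polynomials spanning all the $\psi_j$. These also have no common zero.

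Keep only the users in $\mathcal T\cup\{k\}$. If a matrix $D$ exposed a set containing $k$ in this smaller channel, then $D^Tu$ would be such a common zero. Corollary 2, applied to the smaller channel, proves the first claim because $\gamma_K$ decreases with $K$.

For the second claim, give each user and the intended receiver one antenna. Let $e_i$ be the coordinate vectors of $\mathbb R^{N_e}$. User $1$ has $(H_1,G_1)=(2,\mathbf 1)$. Add one user with gains $(1,e_i)$ for each $i$, and one with gains $(1,e_i+e_j)$ for each $i<j$. User $1$ is in an exposed set exactly when the system
$$
\sum_id_i=2,\qquad d_i\in\{0,1\},\qquad d_i+d_j\in\{0,1\}\quad(i<j)
$$
has a solution. It has none, so $\eta_1>0$. If the user indexed by $\{i,j\}$ is silent, its constraint disappears, and $d=e_i+e_j$ becomes a solution. All $N_e(N_e-1)/2$ of these users are therefore needed. ∎

**Remark 2.** Parallel secure MACs are known to be inseparable [16]. Corollary 2 gives an extreme example. Take two channels with $y=x_1+x_2+x_3+n_1$. The first eavesdropper observes $x_1+x_2+x_3$, and the second observes $(x_1+x_2,\ x_1+x_3)$, both in standard noise. By the first inequality of (5), each channel has $C_s(P)=0$ for all $P$.

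The nonempty exposed sets are $\{1,2,3\}$ in the first channel, and $\{1,2\}$ and $\{1,3\}$ in the second. In the parallel combination, a set is exposed only if it is exposed in both channels. Hence every user has positive S-DoF there, even against the two eavesdroppers together.

### C. Dependence on the Number of Users

The factor $\gamma_K$ cannot be replaced by an absolute constant.

**Theorem 5.** *Let the users have one antenna each, and let*
$$
y=\sum_{j=1}^Kx_j+n_1,\qquad z=(x_1-x_j)_{j=2}^K+n_2 .
$$
*Then $\rho_1=1$ and $0<\eta_1\le3/\sqrt{K-1}$.*

*Proof.* The kernel of $G$ is spanned by $\mathbf 1$, and $H_{\mathcal S}\mathbf 1$ is the cardinality of $\mathcal S$. Thus $\rho_1=1$ and $\eta_1>0$. The upper bound is proved in Appendix C. ∎

## V. Conclusion

For arbitrary known gain matrices, we showed that no code reduces the secrecy penalty of Gaussian codebooks by more than the factor $K^2-K+1$, up to an additive constant. Almost every single-antenna channel attains this factor. We also approximated the largest secure rate of each user within a factor depending only on $K$ and an additive constant. Together, these results characterize the channels with full and with zero total S-DoF.

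The best constant in Corollary 2 lies between $(4K)^{-3K}$ and $3/\sqrt{K-1}$, and we have not determined its order. Among the channels with bounded secrecy capacity, we have also not characterized those whose secrecy capacity is exactly zero.

## Appendix

### A. Proof of Lemma 1

Write $\Phi=\Phi(A)$. The time-averaged covariance $T$ of $x$ is block diagonal, because the users are independent. Each block has trace at most $P$, so $T\preceq PI$.

Since $I-\Phi A^TA=\Phi/P$, the time-averaged covariance of $x-\Phi A^Ta$ is
$$
P^{-2}\Phi T\Phi+\Phi A^TA\Phi\preceq\Phi(P^{-1}I+A^TA)\Phi=\Phi .
$$
That of $f-F\Phi A^Ta$ is therefore at most $I+F\Phi F^T$. The Gaussian maximum-entropy bound and concavity of the log-determinant give
$$
h(f^n\mid a^n,U)\le\frac n2\log\left|2\pi e\,(I+F\Phi F^T)\right| .
$$
Subtracting $h(f^n\mid x^n,a^n,U)=h(n_f^n)$ proves the lemma. ∎

### B. Proof of the Converse for Theorem 1

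The argument follows the two principles of the single-antenna converse in [8]: secrecy costs one of the $K$ inputs, and reliability limits the jamming of each user. To apply them uniformly in the gains, we weaken the eavesdropper by exactly the covariance $\Omega$ and use Lemma 1 to control what remains unobserved.

Put $\tilde G=[\tilde G_1,\dots,\tilde G_K]$, and introduce
$$
\tilde z=\tilde Gx+\tilde n,\qquad y_k=H_kx_k+n_k',\qquad z_k=\tilde G_kx_k+n_k'',
$$
with new, mutually independent standard Gaussian noises. Write $Y=(y_k)_k$ and $Z=(z_k)_k$. All signals below are blocks of length $n$, and $R=\sum_kR_k$.

Since $\Omega\succeq I$, the eavesdropper can simulate $\tilde z$ by adding noise of covariance $\Omega-I$ and multiplying by $\Omega^{-1/2}$. Hence $I(W;\tilde z)=o(n)$. Define
$$
\alpha=I(x;y\mid W),\qquad \tau=I(x;\tilde z).
$$
Fano's inequality gives
$$
nR\le I(x;y)-\alpha+o(n)\le nC_0-\alpha+o(n). \tag{9}
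$$

The inputs are independent, both unconditionally and given $W$. Conditioning on all inputs except $x_k$ shows that $h(y\mid W)\ge h(y_k\mid W)$ and $h(\tilde z)\ge h(z_k)$. Subtracting the noise entropies and using subadditivity, we obtain
$$
I(x;Y\mid W)\le K\alpha,\qquad I(x;Z)\le K\tau. \tag{10}
$$

Apply Lemma 1 with $A=\operatorname{diag}(H_k)$ or $A=\operatorname{diag}(\tilde G_k)$. Together with (2), it gives
$$
\begin{aligned}
I(x;\tilde z\mid Y,W)&\le\frac n2\log\Big|I+\sum_k\tilde G_kJ_k\tilde G_k^T\Big|\le\frac{nM}2,\\
I(x;\tilde z\mid Z)&\le\frac n2\log\Big|I+\sum_k\tilde G_kQ_k\tilde G_k^T\Big|\le\frac{nM}2,\\
I(x;y\mid Z,\tilde z)&\le nB.
\end{aligned} \tag{11}
$$
In the first line, the sum equals $I-\Omega^{-1}\preceq I$ and has rank at most $M$. In the second, the $k$th summand has rank and trace at most $M_k$.

By secrecy, (10) and (11),
$$
\begin{aligned}
\tau&=I(W;\tilde z)+I(x;\tilde z\mid W)\\
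&\le I(x;Y\mid W)+I(x;\tilde z\mid Y,W)+o(n)\\
&\le K\alpha+\frac{nM}2+o(n).
\end{aligned} \tag{12}
$$
A second bound on the sum rate is now
$$
\begin{aligned}
nR&\overset{(a)}\le I(x;y\mid\tilde z)+o(n)\\
&\overset{(b)}\le I(x;Z)+I(x;\tilde z\mid Z)+I(x;y\mid Z,\tilde z)-\tau+o(n)\\
&\overset{(c)}\le(K-1)\tau+\frac{nM}2+nB+o(n)\\
&\overset{(d)}\le K(K-1)\alpha+\frac{nKM}2+nB+o(n).
\end{aligned} \tag{13}
$$
Here $(a)$ uses Fano's inequality, secrecy, and the Markov chain $W\to x\to(y,\tilde z)$. Step $(b)$ uses $I(x;y\mid\tilde z)=I(x;y,\tilde z)-\tau$ and adds the observation $Z$. Step $(c)$ uses (10) and (11), and $(d)$ uses (12).

Adding $K(K-1)$ times (9) to (13) eliminates $\alpha$. Letting $n\to\infty$, we get
$$
(K^2-K+1)R\le K(K-1)C_0+B+\frac{KM}2 .
$$
Since $K\le K^2-K+1$, this proves the left inequality of (3). ∎

### C. Proof of the Upper Bound in Theorem 5

We use two standard inequalities for independent $\mathbb Z^n$-valued variables of finite entropy. They are the Kaimanovich–Vershik inequality [17] and the entropic Ruzsa triangle inequality [18]:
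$$
H(U+V+T)-H(U+V)\le H(U+T)-H(U), \tag{14}
$$
$$
H(U-T)+H(V)\le H(U-V)+H(V-T). \tag{15}
$$

Let $U,X$ be two such independent variables, and put $a=H(U-X)-H(U)$. Let $F_s$ be a sum of $s$ new independent copies of $X$. By (14),
$$
H(F_s)\le H(U-F_s)\le H(U)+sa,
$$
and $H(F_s)$ is concave in $s$. As $H(F_0)=0$, concavity gives $H(F_t)-H(F_{t-1})\le H(F_t)/t$. Applying (15) with $T=-X$ and $V=F_{t-1}$ yields, for every integer $t\ge1$,
$$
H(U+X)-H(U)\le(t-1)a+\frac{H(F_t)}t\le ta+\frac{H(U)}t. \tag{16}
$$

Now fix $P\ge1$ and a code, and let $X_j=\lfloor x_j^n\rfloor$ componentwise. The constants in $O(n)$ below depend only on $K$. An integer variable with second moment at most $c$ has entropy at most $\frac12\log(2\pi e(c+\frac1{12}))$. By the power constraint and concavity, all the $H(X_j)$ are bounded by a number
$$
\Lambda=\tfrac n2\log P+O(n).
$$

Put $S=\sum_jX_j$ and $Z=(X_1-X_j)_{j\ge2}$. The coordinates of $y^n-S$ and of $Z-\lfloor z^n\rfloor$ have bounded second moments. Therefore
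$$
I(W_1;y^n\mid S)\le h(y^n-S)-h(n_1^n)=O(n),\qquad H(Z\mid z^n)=O(n).
$$
Reliability and secrecy then imply
$$
nR_1\le I(W_1;S)-I(W_1;Z)+O(n). \tag{17}
$$

Expand $I(X_1;Z)\le\Lambda$ by the chain rule. For some $i\ge2$, with $V=(X_1-X_j)_{2\le j<i}$,
$$
H(X_i-X_1\mid V)-H(X_i)=I(X_1;X_1-X_i\mid V)\le\frac\Lambda{K-1}.
$$
The variable $X_i$ is independent of $(W_1,X_1,V)$, and $V$ is part of $Z$. Hence
$$
I(W_1;S)\le I(W_1;X_1+X_i)\le I(W_1;Z)+H(X_i+X_1\mid V)-H(X_i).
$$

Apply (16) conditionally on $V$, with $U=X_i$ and $X=X_1$, and average. Substitution in (17) gives
$$
nR_1\le\Lambda\left(\frac t{K-1}+\frac1t\right)+O(n).
$$
The choice $t=\lceil\sqrt{K-1}\rceil$ proves $\eta_1\le3/\sqrt{K-1}$. ∎
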